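# The Price of an Aggregate Hedging Budget: Exact Value, Critical Window and PDE Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the minimax price of an option depends on a budget $\sum_m|\Delta_m|\le Y$ for the hedger's share positions, in the $n$-step game against a variance-constrained adversary. For convex nondecreasing payoffs and tight support, we give the value and a saddle point in closed form, for every $n$ and $Y$. For any wider support radius $\zeta\le1/4$, the same formula holds up to an additive $O(\zeta\log(1/\zeta))$, uniformly in the budget and the spot, although the value can be of order $e^{\sqrt{cn}}$. Between Black–Scholes pricing and divergence lies a window of budgets of width $\sqrt n$. There the limit is the Black–Scholes price at an explicit higher spot, and the constant-multiplier Lagrangian dual has a gap. For Lipschitz payoffs at bounded distance from a line, and $Y=nB$, the threshold for divergence is the slope of that line. Above it, the value converges to the unique constrained viscosity solution of $v_t+\frac c2x^2(v_{xx})_+-|v_x|v_y=0$.

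## 1. Introduction

A hedger with unlimited positions can guarantee the Black–Scholes price of a convex option against an adversary with bounded conditional variance, in the limit of frequent trading (Abernethy et al., 2012; 2013). Chen (2026) showed that limits on positions can destroy this guarantee. Take a piecewise-linear, convex, nondecreasing payoff with Lipschitz constant $L$, and the aggregate budget $\sum_m|\Delta_m|\le nB$ with $B<L$. The value then grows like $e^{(L-B)\sqrt{cn}/L}$. This leads to a question that the growth rate cannot answer: *which finite prices can the aggregate-budget game produce, and what budget buys each of them?*

The budget must hold on every path, so it couples all the steps. For convex nondecreasing payoffs, however, one path turns out to be decisive: the path on which the price always rises. This gives a closed form. For other payoffs we keep the remaining budget as a state variable, and it survives in the limit as a nonlinear term in the pricing equation.

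**Contributions.**

1. **Exact value and saddle point** (Theorem 3.1). The player waits and then delta-hedges. The adversary raises the price to a random level with a Pareto-type law and then tosses fair coins.
2. **Uniform accuracy at wider support** (Theorem 3.2). The closed form has a vanishing *additive* error, simultaneously for all budgets and spots.
3. **Critical window** (Theorem 4.1). For $Y=nL-\theta\sqrt{n/c}$, the limit is a Black–Scholes price at a shifted spot. The premium first appears at an explicit threshold $\theta_c$.
4. **Duality gap** (Proposition 4.3). The strong duality conjectured by Chen (2026, Remark B.8) fails for every non-affine payoff in our convex class, smooth or not. We compute the limiting gap.
5. **A finite PDE limit** (Theorem 5.2). When $B$ exceeds the asymptotic slope of the payoff, the value converges to the solution of a finite-fuel Black–Scholes equation. For puts and all other bounded Lipschitz payoffs, this covers every $B>0$.

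All proofs are in Appendix A.

## 2. Setup

**Definition 2.1** (Aggregate-budget game). Fix $c>0$ and $n\in\mathbb N$. Let $h=h_n:=\sqrt{e^{c/n}-1}$, and let $\zeta=\zeta_n\in[h,1)$. Prices follow $S_0=s>0$ and $S_m=S_{m-1}(1+T_m)$, with natural filtration $(\mathcal F_m)$.

The adversary chooses a law $P$ under which $|T_m|\le\zeta$ and $\mathbb E[T_m^2\mid\mathcal F_{m-1}]\le h^2$. The player chooses Borel share counts $\Delta_m=\Delta_m(S_0,\dots,S_{m-1})$ with $\sum_{m=1}^n|\Delta_m|\le Y$ on every path. For a payoff $g:[0,\infty)\to\mathbb R$ with Lipschitz constant $L$, the value is

$$V_n(s,Y):=\inf_\Delta\sup_P\ \mathbb E_P\Big[g(S_n)-\sum_{m=1}^n\Delta_m(S_m-S_{m-1})\Big].$$

Thus $V_n(s,nB)$ is the quantity $V_n^{\mathrm{agg},B}(s)$ of Chen (2026, Appendix B). As in the analysis there, the adversary may use drift, and the variance bound gives $|\mathbb E[T_m\mid\mathcal F_{m-1}]|\le h$. The loss is affine in $\Delta$, so $V_n(s,\cdot)$ is convex and nonincreasing. All limits in $n$ assume $\zeta_n\to0$, at any rate.

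Write $G_\omega:=\exp(\sqrt\omega Z-\omega/2)$, where $Z$ is standard normal with distribution function $\mathcal N$. The Black–Scholes price is $\mathrm{BS}(x):=\mathbb E\,g(xG_c)$.

In Sections 3 and 4, $g$ is convex and nondecreasing, with $L=\lim_{x\to\infty}g'_+(x)>0$. We set

$$\beta:=\lim_{x\to\infty}[g(x)-Lx],\qquad M:=g(0)-\beta,$$

and assume $M<\infty$, except in Theorem 3.1. The payoff is affine exactly when $M=0$. A call with strike $K$ has $L=1$ and $M=-\beta=K$.

## 3. Exact Value Under an Aggregate Budget

The binomial prices and deltas of Cox et al. (1979) are given by $C_n=g$ and

$$C_{m-1}(x)=\frac{C_m(x(1+h))+C_m(x(1-h))}2,\qquad D_m(x)=\frac{C_m(x(1+h))-C_m(x(1-h))}{2hx}.$$

We evaluate them along the *rising path* $s_m:=s(1+h)^m$:

$$\pi_m:=C_m(s_m),\qquad d_m:=D_m(s_{m-1})=\frac{\pi_m-\pi_{m-1}}{hs_{m-1}},\qquad Y_k:=\sum_{m=k+1}^nd_m.$$

Finally, put $F_0(Y):=\pi_0$ and

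$$F_k(Y):=\pi_k+hs_{k-1}(Y_k-Y)\quad(1\le k\le n),\qquad F(Y):=\max_{0\le k\le n}F_k(Y).\tag{1}$$

The line $F_k$ passes through $(Y_k,\pi_k)$ and $(Y_{k-1},\pi_{k-1})$.

**Theorem 3.1** (Exact value and saddle point). *If $\zeta=h$, then $V_n(s,Y)=F(Y)$ for all $Y\ge0$. For $Y\ge Y_0$ the value is $\pi_0$. For $Y=Y_k+\rho d_k$ with $1\le k\le n$ and $\rho\in[0,1]$, it is $F_k(Y)$, and the following strategies form a saddle point.*

- *The player holds nothing before step $k$, holds $\rho D_k(S_{k-1})$ at step $k$, and holds $D_m(S_{m-1})$ at each step $m>k$.*
- *The adversary privately draws $\tau\in\{k,\dots,n\}$ with $\Pr(\tau\ge m)=s_{k-1}/s_{m-1}$ for $k\le m\le n$. It plays $T_m=h$ for $m\le\tau$, and independent fair signs $\pm h$ afterwards.*

A share earns more at later steps of the rising path. The law of $\tau$ cancels this advantage exactly, so that every step from $k$ onward offers the same expected return per unit of budget.

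When $\zeta>h$, the price can overtake the rising path and the binomial hedge is no longer safe. The formula nevertheless remains accurate.

**Theorem 3.2** (Wider support). *There is a constant $\kappa_c$, depending only on $c$, such that whenever $h\le\zeta\le1/4$,*

$$0\le V_n(s,Y)-F(Y)\le\kappa_c\,M\,\zeta\log(1/\zeta)\qquad\text{for all }s>0,\ Y\ge0.$$

## 4. The Critical Window and the Duality Gap

We measure a budget $Y^{(n)}\ge0$ by its rescaled shortfall

$$\theta_n:=h_n\,(nL-Y^{(n)}).$$

For $z\ge s$, define

$$\Theta(z):=L\log\frac zs+\int_z^\infty\big(L-\mathrm{BS}'(x)\big)\frac{dx}x,\qquad\theta_c:=\Theta(s).\tag{2}$$

Since $\Theta'(z)=\mathrm{BS}'(z)/z>0$, the function $\Theta$ increases from $\theta_c$ to $\infty$. Put $z_\theta:=\Theta^{-1}(\theta)$ for $\theta\ge\theta_c$, and $z_\theta:=s$ otherwise.

**Theorem 4.1** (From Black–Scholes to divergence).

(a) *If $\theta_n\to\theta\in\mathbb R$, then $V_n(s,Y^{(n)})\to\mathrm{BS}(z_\theta)$.*

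(b) *Suppose $\theta_n\to\infty$. Write $Y^{(n)}=LN+r$ with $N$ an integer and $0\le r<L$. Then*

$$V_n(s,Y^{(n)})=\beta+s(1+h)^{n-N-1}\big(L+h(L-r)\big)+o(1).\tag{3}$$

The two terms in (2) are the player's savings relative to holding $L$ shares throughout. She holds nothing while the rising path climbs from $s$ to $z$, and holds $\mathrm{BS}'$ on that path afterwards. The limiting price is constant for $\theta\le\theta_c$ and has derivative $z_\theta$ for $\theta>\theta_c$. Its slope therefore jumps from $0$ to $s$ at the threshold.

**Remark 4.2.** For $Y^{(n)}=nB$, the main term of (3) is the lower bound of Chen (2026, Proposition B.9(a)). It is shown there to be exact when $g$ is affine on all reachable prices. Part (c) of that proposition asserts that for $B>L/2$ the value exceeds this bound by at least $M$ in the limit. The argument given evaluates the adversary against one fixed schedule of the player. By (3), the excess under optimal play tends to zero.

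Let $\mathcal M_\lambda$ be the set of admissible laws with $|S_{m-1}\mathbb E[T_m\mid\mathcal F_{m-1}]|\le\lambda$ for all $m$. The constant-multiplier dual is

$$V_n^{\rm dual}(s,Y):=\sup_{\lambda\ge0}\ \sup_{P\in\mathcal M_\lambda}\big\{\mathbb E_P\,g(S_n)-\lambda Y\big\}\le V_n(s,Y).$$

Chen (2026, Remark B.8) conjectures equality and singles out smooth payoffs as an open case.

**Proposition 4.3** (Limiting duality gap). *Let $M>0$. If $\theta_n\to\theta\in(0,\infty)$, then*

$$V_n^{\rm dual}(s,Y^{(n)})\to\max\big\{\mathrm{BS}(s),\ \beta+Ls\,e^{\theta/L}\big\}.$$

*The gap $V_n-V_n^{\rm dual}$ has a strictly positive limit if $\theta_c<\theta<\infty$. It tends to zero if $\theta_n\to\theta\le\theta_c$ or $\theta_n\to\infty$.*

The dual caps the dollar drift on every path, whereas the optimal adversary of Theorem 3.1 keeps only its expectation constant.

## 5. A Finite PDE Limit

We now drop convexity and monotonicity. Let $g$ be $L$-Lipschitz, and suppose that $g(x)-\ell x$ is bounded for some $\ell\ge0$. We call $\ell$ the *asymptotic slope*. Let $y$ denote the remaining budget divided by $n$, and define

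$$\mathcal H[\varphi]:=\varphi_t+\frac c2x^2(\varphi_{xx})_+-|\varphi_x|\,\varphi_y,\qquad\Omega:=\{t<1,\ x>0,\ y>\ell(1-t)\}.$$

Negative $t$ corresponds to longer maturities. The lateral boundary conditions are state constraints in the sense of Soner (1986), one for each side of the game. The adversary must keep $x\ge0$, and the player must keep $y\ge\ell(1-t)$.

**Definition 5.1** (Constrained viscosity solution). Test functions $\varphi$ are smooth, and extrema are taken relative to the stated domain.

- A *subsolution* is an upper semicontinuous $u$ on $\{t\le1,\ x\ge0,\ y>\ell(1-t)\}$, with $u-\ell x$ bounded and $u\le g$ at $t=1$. It satisfies $\mathcal H[\varphi]\ge0$ at each local maximum of $u-\varphi$ with $t<1$.
- A *supersolution* is a lower semicontinuous $w$ on $\{t\le1,\ x>0,\ y\ge\ell(1-t)\}$, nonincreasing in $y$, with $w-\ell x$ bounded and $w\ge g$ at $t=1$. It satisfies $\mathcal H[\varphi]\le0$ at each local minimum of $w-\varphi$ with $t<1$.
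- A *solution* is a function on $\Omega$ that extends both to a subsolution and to a supersolution. In particular, it is continuous.

**Theorem 5.2** (Finite-fuel Black–Scholes equation). *The equation $\mathcal H[v]=0$ has exactly one solution $v$. Moreover:*

(a) *$V_n(s,nB)\to v(0,s,B)$, locally uniformly in $s>0$ and $B>\ell$.*

(b) *If $0\le B<\ell$, then $V_n(s,nB)\sim\ell s\exp\big((1-B/\ell)(\sqrt{cn}-c/2)\big)$.*

Part (b) is Chen's rate with $\ell$ in place of $L$, and is included to complete the dichotomy. The mechanism of (a) is a separation of scales. A deviation from the hedge $v_x$ costs order $n^{-1/2}$ per step, while the budget it saves is worth order $n^{-1}$. The player is therefore forced to hold $v_x$, and her budget drains at rate $|v_x|$.

## 6. Examples

**Call.** For $g(x)=(x-K)_+$, let $\xi(z):=(\log(z/K)+c/2)/\sqrt c$ and $I(\xi):=\mathcal N'(\xi)-\xi\mathcal N(-\xi)$. Then

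$$\Theta(z)=\log(z/s)+\sqrt c\,I(\xi(z)).$$

The least budget that yields the Black–Scholes price in the limit is thus $n-\sqrt n\,I(\xi(s))+o(\sqrt n)$. For a call with initial delta $1/2$, this is $n-\sqrt{n/(2\pi)}+o(\sqrt n)$.

**Put.** Here $L=1$ and $\ell=0$, so every $B>0$ gives a finite limit.

**Proposition 6.1.** *For $g(x)=(K-x)_+$ and $0<B<1$,*

$$\max\{\mathrm{BS}(s),\ K-Bs\}\ \le\ v(0,s,B)\ <\ \mathrm{BS}(Bs).$$

*The right side is the limiting value under the per-step bound $|\Delta_m|\le B$.*

For small $s$ we have $K-Bs>\mathrm{BS}(s)$. The aggregate price then lies strictly between the unconstrained and per-step prices.

**Related work.** Abernethy et al. (2012) proved the unconstrained limit and raised the question of budgets. Our use of a Black–Scholes price as a potential follows Abernethy et al. (2013). The closest work is Chen (2026), which introduced the aggregate budget and found its leading divergence rate. The idea of waiting before hedging appears there, with $L$ shares in place of the delta, as does the deterministic adversary used in (11) below. Pareto laws are known equalizers in one-way trading (El-Yaniv et al., 2001) and in probability-free lookback pricing (Dawid et al., 2011).

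Pointwise portfolio constraints lead to face-lifted payoffs (Cvitanić & Karatzas, 1993; Broadie et al., 1998), and the per-step limit in Proposition 6.1 is an instance of that principle. Without the term $|v_x|v_y$, our equation is of Black–Scholes–Barenblatt type, a known limit of unconstrained hedging games (Nakajima et al., 2010; Lam & Liu, 2014). Classical finite-fuel control (Karatzas, 1985) budgets the total variation of the control, whereas here it is holding a position that consumes fuel. The convergence proof uses the method of Barles & Souganidis (1991), with a separation of scales like that in Kohn & Serfaty (2006).

We obtain no convergence rate in Theorem 5.2, and we treat the borderline case $B=\ell$ only for convex nondecreasing payoffs.

## References

Abernethy, J., Frongillo, R., and Wibisono, A. Minimax option pricing meets Black–Scholes in the limit. In *STOC*, pp. 1029–1040, 2012.

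Abernethy, J., Bartlett, P. L., Frongillo, R., and Wibisono, A. How to hedge an option against an adversary: Black–Scholes pricing is minimax optimal. In *NeurIPS*, pp. 2346–2354, 2013.

Barles, G. and Souganidis, P. E. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Analysis*, 4(3):271–283, 1991.

Broadie, M., Cvitanić, J., and Soner, H. M. Optimal replication of contingent claims under portfolio constraints. *Review of Financial Studies*, 11(1):59–79, 1998.

Chen, E. Sequential minimax games as stacked martingale optimal transport, 2026. icml.cc/virtual/2026/78783. Statement numbers refer to the anonymous manuscript.

Cox, J. C., Ross, S. A., and Rubinstein, M. Option pricing: A simplified approach. *Journal of Financial Economics*, 7(3):229–263, 1979.

Crandall, M. G., Ishii, H., and Lions, P.-L. User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the AMS*, 27(1):1–67, 1992.

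Cvitanić, J. and Karatzas, I. Hedging contingent claims with constrained portfolios. *Annals of Applied Probability*, 3(3):652–681, 1993.

Dawid, A. P., de Rooij, S., Grünwald, P., Koolen, W. M., Shafer, G., Shen, A., Vereshchagin, N., and Vovk, V. Probability-free pricing of adjusted American lookbacks. arXiv:1108.4113, 2011.

El-Yaniv, R., Fiat, A., Karp, R. M., and Turpin, G. Optimal search and one-way trading online algorithms. *Algorithmica*, 30(1):101–139, 2001.

Karatzas, I. Probabilistic aspects of finite-fuel stochastic control. *PNAS*, 82(17):5579–5581, 1985.

Kohn, R. V. and Serfaty, S. A deterministic-control-based approach to motion by curvature. *Communications on Pure and Applied Mathematics*, 59(3):344–407, 2006.

Lam, H. and Liu, Z. From Black–Scholes to online learning: Dynamic hedging under adversarial environments. arXiv:1406.6084, 2014.

Nakajima, R., Kumon, M., Takemura, A., and Takeuchi, K. Approximations and asymptotics of upper hedging prices in multinomial models. arXiv:1007.4372, 2010.

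Soner, H. M. Optimal control with state-space constraint I. *SIAM Journal on Control and Optimization*, 24(3):552–561, 1986.

## A. Full Proofs

### A.1. Exact value (Theorem 3.1)

*Upper bound.* Each $C_m$ is convex and nondecreasing. Its chord slope $D_m(x)$ is therefore nonnegative and nondecreasing in $x$, and

$$C_m(x(1+T))\le C_{m-1}(x)+D_m(x)\,xT\qquad(|T|\le h).\tag{4}$$

Since $\zeta=h$, every path has $S_m\le s_m$. Hence the strategy $\Delta_m^{(k)}:=\mathbf 1\{m>k\}D_m(S_{m-1})$ spends at most $Y_k$. Summing (4) over $m>k$ bounds its loss by $C_k(S_k)\le\pi_k$.

It follows that $\rho\Delta^{(k-1)}+(1-\rho)\Delta^{(k)}$ spends at most $Y=Y_k+\rho d_k$ and loses at most $\rho\pi_{k-1}+(1-\rho)\pi_k=F_k(Y)$. For $Y\ge Y_0$, use $\Delta^{(0)}$.

*Lower bound.* Every law on $\{\pm h\}^n$ is admissible, for any $\zeta\ge h$. Fair signs give $V_n\ge\pi_0$.

Now take any $k\ge1$ and any $Y\ge0$, and use the adversary of the theorem. Then

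$$\mathbb E\,g(S_n)=\mathbb E\,\pi_\tau=\pi_k+\sum_{m>k}\frac{s_{k-1}}{s_{m-1}}(\pi_m-\pi_{m-1})=\pi_k+hs_{k-1}Y_k.\tag{5}$$

Let $\Delta_m^\uparrow$ be the player's positions along the rising path. Given $\tau$, her gains after step $\tau$ have mean zero. Her expected gain is therefore

$$\sum_{m=1}^n\Pr(\tau\ge m)\,hs_{m-1}\Delta_m^\uparrow\le hs_{k-1}\sum_{m=1}^n|\Delta_m^\uparrow|\le hs_{k-1}Y.$$

Thus $V_n\ge F_k$ for every $k$, which matches the upper bound. □

This proof uses no relation between $h$ and the number of steps.

### A.2. Wider support (Theorem 3.2)

In this subsection $h\le\zeta\le1/4$. Set $p:=1/(2\zeta)\ge2$ and $\mathcal E:=M\zeta\log(1/\zeta)$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $c$. We use the representation

$$g(x)=g(0)+g'_+(0)\,x+\int_{(0,\infty)}(x-K)_+\,\nu(dK),\qquad\int K\,\nu(dK)=M,\tag{6}$$

where $\nu=g''$. The first lemma shows that the price cannot get far above the rising path.

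**Lemma A.1.** *Under every admissible law, $\mathbb E(S_m/s_m)^p\le1$. Moreover, for every $\gamma>0$,*

$$\mathbb E\,g(\gamma S_m)\le g(\gamma s_m)+2\zeta M.$$

*Proof.* Condition on the past and put $X=(T_m-h)/(1+h)$. The variance bound gives $\mathbb E(T_m-h)^2\le-2h\,\mathbb E(T_m-h)$. Hence $\mathbb EX\le0$ and $\mathbb EX^2\le-2h\,\mathbb EX$. By Taylor's formula,

$$\mathbb E(1+X)^p\le1+p\,\mathbb EX+\tfrac{p(p-1)}2(1+\zeta)^{p-2}\,\mathbb EX^2\le1+p\,\mathbb EX\,\big[1-ph(1+\zeta)^p\big]\le1,$$

because $ph(1+\zeta)^p\le\frac12e^{1/2}<1$. Iterating proves the first claim.

Let $R=S_m/s_m$. Then $\mathbb ER\le1$, and $\mathbb E(R-1)_+\le\mathbb ER^p/p\le2\zeta$. For every $a>0$,

$$(R-a)_+\le(1-a)_+R+a(R-1)_+.$$

Taking $a=K/(\gamma s_m)$ gives $\mathbb E(\gamma S_m-K)_+\le(\gamma s_m-K)_++2\zeta K$. Integrate this in (6), using $g'_+(0)\ge0$. □

Next we introduce a smooth potential. Let $\sigma^2=c/n$, so that $\sigma^2\le h^2\le2\sigma^2$. Put

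$$J:=\lceil\zeta^2/\sigma^2\rceil,\qquad\omega_m:=(n-m+J)\sigma^2,\qquad W_m(x):=\mathbb E\,g(xG_{\omega_m}),\qquad\Gamma_m(x):=x^2W_m''(x)\ge0.$$

We have $\omega_n\le2\zeta^2$ and $\omega_m\le c+1$. Since $n/J\le c/\zeta^2$,

$$\sum_{m=1}^n\frac{h^2}{\omega_m}\le2\sum_{j=J}^{n+J-1}\frac1j\lesssim\log(1/\zeta).\tag{7}$$

**Lemma A.2.**

(a) *For $x>0$, $|T|\le\zeta$ and $1\le m\le n$,*

$$W_m(x(1+T))-W_{m-1}(x)=W_m'(x)\,xT+\tfrac12\Gamma_m(x)(T^2-h^2)+O\Big(M\,\frac{|T|^3+h^3}{\omega_m}\Big).$$

(b) *$W_n\ge g$, and $\sup_x|W_m(x)-C_m(x)|\lesssim\mathcal E$ for all $m$.*

(c) *$h\sum_{m=1}^n\Gamma_m(s_{m-1}e^u)\lesssim M$ for all $u\in\mathbb R$.*

*Proof.* The affine part of (6) contributes no error, so it suffices to treat $g=(x-K)_+$, for which $M=K$. With $q=(\log(x/K)-\omega_m/2)/\sqrt{\omega_m}$, the Black–Scholes formula gives

$$xW_m'-W_m=K\mathcal N(q),\qquad\Gamma_m=\frac{K\mathcal N'(q)}{\sqrt{\omega_m}},\qquad|x^3W_m'''|=|x\Gamma_m'-2\Gamma_m|\lesssim\frac K{\omega_m}.$$

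(a) For $T>-1$, let

$$R(T):=W_m(x(1+T))-W_m(x)-W_m'(x)xT-\tfrac12\Gamma_m(x)T^2.$$

We claim that $|R(T)|\lesssim K|T|^3/\omega_m$. For $T\ge-1/2$ this is Taylor's formula. For $T<-1/2$, convexity places the sum of the first three terms between $0$ and its value at $T=-1$, which is at most $K$. The last term is $O(K/\sqrt{\omega_m})$. Since $\omega_m\le c+1$, the claim follows.

The variable $G_{\sigma^2}-1$ has mean $0$, second moment $h^2$ and third absolute moment $O(h^3)$. Therefore

$$W_{m-1}(x)=\mathbb E\,W_m(xG_{\sigma^2})=W_m(x)+\tfrac12\Gamma_m(x)h^2+O(Kh^3/\omega_m).$$

Subtracting gives (a).

(b) The difference $W_n-g$ is nonnegative by Jensen's inequality. It is largest at $x=K$, where it is at most $K\sqrt{\omega_n}\lesssim K\zeta$. Averaging (a) over $T=\pm h$ gives

$$\|W_{m-1}-C_{m-1}\|_\infty\le\|W_m-C_m\|_\infty+O(Kh^3/\omega_m).$$

Now sum and use (7).

(c) Put $j=n-m+J$. At $x=s_{m-1}e^u$ we have $-q=q_j:=b\sqrt j-a/\sqrt j$. Here $a$ does not depend on $j$, and $b=(\log(1+h)+\sigma^2/2)/\sigma\ge1/2$. The sum in (c) is thus at most $\sqrt2K\sum_{j\ge1}j^{-1/2}\mathcal N'(q_j)$.

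Replacing a negative $a$ by $0$ increases this series, so assume $a\ge0$. Then $q_j-q_{j-1}\ge1/(4\sqrt j)$ for $j\ge2$. The intervals $(q_j-1/(4\sqrt j),q_j]$ are therefore disjoint, and the series is at most

$$4\int_{\mathbb R}\sup_{|\eta|\le1/4}\mathcal N'(z+\eta)\,dz<\infty.\qquad\square$$

*Proof of Theorem 3.2.* The lower bound was proved in A.1.

*Strategy.* Put $b_m:=W_m'(s_{m-1})$ and $\widetilde Y_k:=\sum_{m>k}b_m$. The strategy

$$\Delta_m:=\mathbf 1\{m>k\}\,W_m'\big(\min\{S_{m-1},s_{m-1}\}\big)$$

spends at most $\widetilde Y_k$ on every path. Apply Lemma A.2(a) at each step $m>k$. The $\Gamma_m$ term has nonpositive expectation. The remainders sum to $O(\mathcal E)$, by (7) and $\mathbb E|T_m|^3\le\zeta h^2$. Since $W_n\ge g$, the expected loss is at most

$$\mathbb E\,W_k(S_k)+h\sum_{m>k}\mathbb E\big[S_{m-1}(W_m'(S_{m-1})-b_m)_+\big]+O(\mathcal E).$$

By Lemmas A.1 and A.2(b), the first term is at most $W_k(s_k)+2\zeta M\le\pi_k+O(\mathcal E)$.

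Lemma A.1 also gives $\mathbb E[S_{m-1};\,S_{m-1}>x]\le x(s_{m-1}/x)^p$. Hence

$$\mathbb E\big[S_{m-1}(W_m'(S_{m-1})-b_m)_+\big]=\int_{s_{m-1}}^\infty\mathbb E[S_{m-1};\,S_{m-1}>x]\,W_m''(x)\,dx\le\int_0^\infty e^{-pu}\,\Gamma_m(s_{m-1}e^u)\,du.$$

By Lemma A.2(c), the second term is $O(M/p)=O(\mathcal E)$. We conclude that

$$V_n(s,\widetilde Y_k)\le\pi_k+O(\mathcal E)\qquad(0\le k\le n).\tag{8}$$

*Comparison of budgets.* Let $e_m:=hs_{m-1}(d_m-b_m)$. Lemma A.2(a) with $T=h$ gives

$$e_m=\big(\pi_m-W_m(s_m)\big)-\big(\pi_{m-1}-W_{m-1}(s_{m-1})\big)+O(Mh^3/\omega_m).$$

So every sum of consecutive $e_m$ is $O(\mathcal E)$. For $k\ge1$ and $j\in\{k-1,k\}$, summation by parts yields

$$F_k(\widetilde Y_j)-\pi_j=hs_{k-1}(Y_j-\widetilde Y_j)=\sum_{m>j}\frac{s_{k-1}}{s_{m-1}}\,e_m=O(\mathcal E),$$

because the weights decrease and lie in $[0,1]$.

Together with (8), this bounds the convex function $V_n(s,\cdot)-F_k$ by $O(\mathcal E)$ at both ends of $[\widetilde Y_k,\widetilde Y_{k-1}]$, and hence throughout that interval. These intervals cover $[0,\widetilde Y_0]$. For larger budgets, use (8) with $k=0$ and $F\ge\pi_0$. □

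### A.3. Critical window (Theorem 4.1)

Let $\psi$, $\Psi_m$ and $\Psi$ be $g$, $C_m$ and $\mathrm{BS}$ with $Lx+\beta$ subtracted. These functions are nonincreasing, take values in $[0,M]$, and vanish at infinity. Jensen's inequality gives $\Psi_m\le\Psi_0$.

By the central limit theorem, a product of $n-o(n)$ independent fair factors $1\pm h$ converges in law to $G_c$. Therefore

$$\Psi_{m_n}(x_n)\to\Psi(x)\quad\text{whenever }m_n/n\to0\text{ and }x_n\to x\in(0,\infty].\tag{9}$$

For the adversary with $k=j+1$ we have $\mathbb E\,s_\tau=s_j(1+h(n-j))$. So (5) gives

$$F_{j+1}(Y^{(n)})=\beta+s_j(L+\theta_n-Lhj)+\mathbb E\,\Psi_\tau(s_\tau).\tag{10}$$

By Theorem 3.2, it suffices to study the maximum of these numbers and $\pi_0$. Note that $\pi_0\to\mathrm{BS}(s)$.

(a) If $hj\to\infty$, then (10) tends to $-\infty$. Suppose instead that $hj\to\log(z/s)$ for some $z\ge s$. Then $s_j\to z$ and $\tau/n\to0$ in probability. Also, $s_\tau$ converges in law to the density $z/x^2$ on $[z,\infty)$. By (9), the right side of (10) tends to

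$$f_\theta(z):=\beta+z\Big(L+\theta-L\log\frac zs\Big)+z\int_z^\infty\frac{\Psi(x)}{x^2}\,dx=\mathrm{BS}(z)+z\big(\theta-\Theta(z)\big).$$

The second form follows by integration by parts.

Every $z\ge s$ arises in this way, and every sequence of indices has a subsequence of one of these two kinds. Hence $F(Y^{(n)})\to\max\{\mathrm{BS}(s),\sup_{z\ge s}f_\theta(z)\}$.

Finally, $f_\theta'=\theta-\Theta$. If $\theta\ge\theta_c$, the supremum is $f_\theta(z_\theta)=\mathrm{BS}(z_\theta)$. Otherwise it is $f_\theta(s)<\mathrm{BS}(s)$.

(b) Let $\Lambda_n:=\max_{0\le j<n}s_j(L+\theta_n-Lhj)$. By Theorem 3.1 for the payoff $Lx$, the maximum is attained at $j=n-N-1$. Thus $\beta+\Lambda_n$ is the main term of (3), and (10) gives $F(Y^{(n)})\ge\beta+\Lambda_n$.

Since $n-N-1\ge\theta_n/(Lh)-1$, we have $\Lambda_n/\theta_n\to\infty$. On the other hand, $\pi_0$ is bounded and (10) is at most $\beta+M+s_j(L+\theta_n)$. So the indices maximizing (10) satisfy $s_j\to\infty$. For these indices,

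$$0\le F(Y^{(n)})-\beta-\Lambda_n\le\mathbb E\,\Psi_\tau(s_\tau)\le\Psi_0(s_j)\to0.\qquad\square$$

### A.4. Duality gap (Proposition 4.3)

*Lower bound.* Fair signs belong to $\mathcal M_0$. Chen's burst-linear path takes $j$ rising steps and then constant dollar steps $\lambda=hs_j$. It belongs to $\mathcal M_\lambda$ and ends at $s_j(1+h(n-j))$. Since $g\ge Lx+\beta$,

$$V_n^{\rm dual}\ge\max\{\pi_0,\ \beta+\Lambda_n\}.\tag{11}$$

By Theorem 4.1, the gap therefore vanishes when $\theta\le\theta_c$ or $\theta_n\to\infty$. For $\theta\in(0,\infty)$, we have $\Lambda_n\to Lse^{\theta/L}$.

*Upper bound.* Let $\theta\in(0,\infty)$. Fix $\varepsilon\in(0,L)$ and $P\in\mathcal M_\lambda$. The $o(1)$ terms below are uniform in $\lambda$ and $P$.

If $\lambda\le\varepsilon h$, weak duality at budget $nL$ and Theorem 4.1(a) give

$$\mathbb E\,g(S_n)-\lambda Y^{(n)}\le V_n(s,nL)+\varepsilon\theta_n=\mathrm{BS}(s)+\varepsilon\theta+o(1).$$

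Suppose now that $\lambda>\varepsilon h$. Put $a_m=S_{m-1}\mathbb E[T_m\mid\mathcal F_{m-1}]$, and define the unused drift

$$\mathcal D:=\sum_{m=1}^n\mathbb E(\lambda-a_m)=s+n\lambda-\mathbb ES_n.$$

Each summand is nonnegative, and

$$\mathbb E\,g(S_n)-\lambda Y^{(n)}=\beta+Ls+\lambda\theta_n/h-L\mathcal D+\mathbb E\,\psi(S_n).\tag{12}$$

Choose $R\ge2M/\varepsilon$ so large that $\psi(x)\le\varepsilon+2Me^{-x/R}$ for all $x$. Taylor's formula, with $\sup_{u\ge0}u^2e^{-u}<1$ and $\zeta\le1/4$, gives

$$\mathbb E[e^{-S_m/R}\mid\mathcal F_{m-1}]\le e^{-S_{m-1}/R}\Big(1-\frac{a_m}R\Big)+h^2\le e^{-S_{m-1}/R}\Big(1-\frac{\varepsilon h}R\Big)+\frac{\lambda-a_m}R+h^2.$$

Iterating yields $\mathbb E\,e^{-S_n/R}\le e^{-\varepsilon nh/R}+\mathcal D/R+Rh/\varepsilon$. Hence $\mathbb E\,\psi(S_n)\le\varepsilon+\varepsilon\mathcal D+o(1)$.

Let $L'=L-\varepsilon$ and $j=\lceil\theta_n/(L'h)\rceil$, which is at most $n$ for large $n$. Keeping only the first $j$ summands gives $\mathcal D\ge j\lambda-(s_j-s)$. Therefore (12) is at most

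$$\beta+Ls+L'(s_j-s)+\varepsilon+o(1)=\beta+Ls+L's\,(e^{\theta/L'}-1)+\varepsilon+o(1).$$

Letting $\varepsilon\downarrow0$ proves the stated limit.

*Strictness.* If $\theta>\theta_c$, then $\mathrm{BS}(z_\theta)>\mathrm{BS}(s)$. Since $M>0$, we have $\Psi>0$, and so also

$$\mathrm{BS}(z_\theta)\ge f_\theta(se^{\theta/L})>\beta+Lse^{\theta/L}.\qquad\square$$

### A.5. PDE limit (Theorem 5.2)

Let $A:=\sup_x|g(x)-\ell x|$. Replacing $g$ by $\ell x$ changes the value by at most $A$. Part (b) then follows from Theorem 4.1(b) and $n\log(1+h)=\sqrt{cn}-c/2+o(1)$.

For the rest, we use the theorem on sums (Crandall et al., 1992, Theorem 3.2) in the following form. Let $\tilde u$ be upper semicontinuous on $Q_1$ and $\tilde w$ lower semicontinuous on $Q_2$, where $Q_1,Q_2\subset\mathbb R^3$ are locally compact. Suppose $(z,z')$ maximizes $\tilde u(z)-\tilde w(z')-\frac\alpha2|z-z'|^2$. Then there are symmetric matrices $X,X'$ such that

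$$(\alpha(z-z'),X)\in\bar J^{2,+}_{Q_1}\tilde u(z),\qquad(\alpha(z-z'),X')\in\bar J^{2,-}_{Q_2}\tilde w(z'),$$

and $\langle X\xi,\xi\rangle-\langle X'\xi',\xi'\rangle\le3\alpha|\xi-\xi'|^2$ for all $\xi,\xi'$.

**Lemma A.3** (Comparison). *Let $u$ be a subsolution and $w$ a supersolution. If both are continuous in $(x,y)$ on $\Omega$ for each fixed $t$, then $u\le w$ on $\Omega$.*

*Proof.* Fix $t_0<1$ and $\delta>0$, and define

$$\tilde u:=u(t,x,y+\delta)-\delta y-\frac\delta{t-t_0}\quad\text{on }Q_1=\{t_0<t\le1,\ x\ge0,\ y\ge\ell(1-t)-\delta/2\},$$

$$\tilde w:=w\big(t,x+\delta,y-\delta(1-t)\big)+\delta(x+L)\quad\text{on }Q_2=\{t\le1,\ x\ge-\delta/2,\ y\ge(\ell+\delta)(1-t)\}.$$

The second perturbation adds $\delta$ shares to the hedge and sets aside the budget needed to hold them.

*Perturbed inequalities.* Suppose $\varphi$ touches $\tilde u$ from above at a point with $t<1$ and $y>\ell(1-t)-\delta/2$. The subsolution property gives

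$$\mathcal H[\varphi]\ge\frac\delta{(t-t_0)^2}+\delta|\varphi_x|\ge\frac\delta{(1-t_0)^2}.\tag{13}$$

Suppose $\varphi$ touches $\tilde w$ from below at a point with $t<1$ and $x>-\delta/2$. Then $\varphi_y\le0$, because $\tilde w$ is nonincreasing in $y$. The supersolution property gives

$$0\ge\varphi_t+\frac c2(x+\delta)^2(\varphi_{xx})_+-\big(\delta+|\varphi_x-\delta|\big)\varphi_y\ge\mathcal H[\varphi].\tag{14}$$

*Doubling.* On $Q_1\cap Q_2\cap\{t=1\}$ we have $\tilde u\le g(x)\le\tilde w$. Suppose that $\tilde u>\tilde w$ somewhere in $Q_1\cap Q_2$. For $\alpha\ge1$, consider

$$\tilde u(z)-\tilde w(z')-\frac\alpha2|z-z'|^2\le\text{const}+\ell(x-x')-\delta x'-\delta y-\frac\delta{t-t_0}-\frac\alpha2|z-z'|^2.$$

The left side attains its maximum $\mu_\alpha$ at points $(z_\alpha,z'_\alpha)$ in a fixed compact subset of $Q_1\times Q_2$. The numbers $\mu_\alpha$ decrease to a positive limit, and $\frac\alpha4|z_\alpha-z'_\alpha|^2\le\mu_{\alpha/2}-\mu_\alpha\to0$.

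Along a subsequence, both points converge to a point of $Q_1\cap Q_2$ at which $\tilde u>\tilde w$. This point has $t<1$, $x\ge0$ and $y\ge(\ell+\delta)(1-t)$. So for large $\alpha$, (13) and (14) hold near $z_\alpha$ and $z'_\alpha$ respectively, and they extend to the closed jets.

Apply the theorem on sums with $\xi=(0,x_\alpha,0)$ and $\xi'=(0,x'_\alpha,0)$. The first-order terms in (13) and (14) coincide, so

$$\frac\delta{(1-t_0)^2}\le\frac c2\Big[\langle X\xi,\xi\rangle_+-\langle X'\xi',\xi'\rangle_+\Big]\le\frac{3c}2\,\alpha|x_\alpha-x'_\alpha|^2\to0.$$

This is a contradiction. Hence $\tilde u\le\tilde w$ on $Q_1\cap Q_2$. Let $\delta\downarrow0$ and recall that $t_0$ was arbitrary. □

*Proof of Theorem 5.2(a).* For $t\in\{1,1-1/n,1-2/n,\dots\}$, let $U_n(t,x,y)$ be the value of the game with $n(1-t)$ steps, parameters $h_n,\zeta_n$, spot $x>0$ and budget $ny$. Set $U_n=+\infty$ for $y<0$. Backward induction gives

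$$U_n(t,x,y)=\inf_\Delta\sup_\mu\ \mathbb E_\mu\Big[U_n\Big(t+\frac1n,\ x(1+T),\ y-\frac{|\Delta|}n\Big)-\Delta xT\Big],\tag{15}$$

where $\mu$ ranges over laws on $[-\zeta,\zeta]$ with $\mathbb E_\mu T^2\le h^2$. Indeed, both feasible action sets are compact and the recursion preserves continuity on $\{y\ge0\}$, so both sides have Borel optimal selections.

*Step 1: bounds.* The adversary $T\equiv0$ gives $U_n\ge g$. Holding $\ell$ shares gives $U_n\le\ell x+A$ when $y\ge\ell(1-t)$. When $0\le y<\ell(1-t)$, the lower bound in A.1 for the payoff $\ell x$ gives

$$U_n(t,x,y)\ge\ell x(1+h)^{n(1-t-y/\ell)-1}-A.$$

Thus $U_n\to\infty$ locally uniformly on $\{x>0,\ y<\ell(1-t)\}$.

*Step 2: regularity.* By convexity in $y$ and Step 1, the $U_n$ are locally Lipschitz in $y$ on $\Omega$, uniformly in $n$.

For $\gamma>0$ and $\eta=L|\gamma-1|$, we have $g(\gamma x)\le g(x)+\eta x$. Holding $(\Delta_m+\eta)/\gamma$ shares on the path $\gamma S$ therefore shows that

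$$U_n\Big(t,\gamma x,\frac{y+\eta(1-t)}\gamma\Big)\le U_n(t,x,y)+\eta x.$$

Hence the $U_n$ are also locally Lipschitz in $x$ on $\Omega$, uniformly in $n$.

Let $u(z)$ and $w(z)$ be the $\limsup$ and $\liminf$ of $U_n(z')$ as $n\to\infty$ and $z'\to z$. They are upper and lower semicontinuous respectively, and both are continuous in $(x,y)$ on $\Omega$. They lie within $A$ of $\ell x$ on the respective domains of Definition 5.1. Moreover, $w$ is nonincreasing in $y$, and $w=+\infty$ where $x>0$ and $y<\ell(1-t)$.

*Step 3: terminal values.* Clearly $w\ge g$. For $x_0\ge0$ and $\eta>0$, let

$$\chi(x):=g(x_0)+L\sqrt{(x-x_0)^2+\eta^2}\ \ge\ g(x).$$

Then $|\chi'|\le L$ and $x^2\chi''$ is bounded. Holding $\chi'(S_{m-1})$ shares gives $U_n\le\chi(x)+C(1-t)$ whenever $y\ge L(1-t)$, with $C$ independent of $n$. Letting $\eta\downarrow0$ yields $u(1,x_0,y)\le g(x_0)$ for $y>0$.

*Step 4: consistency.* For smooth $\varphi$ and bounded $b$, locally uniformly in $(t,x,y)$,

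$$\varphi\Big(t+\frac1n,x(1+T),y-\frac bn\Big)-\varphi=\varphi_x\,xT+\frac12x^2\varphi_{xx}T^2+\frac{\varphi_t-b\varphi_y}n+O\Big(|T|^3+\frac{|T|}n+\frac1{n^2}\Big).\tag{16}$$

The remainder has expectation $o(1/n)$, uniformly over admissible $\mu$.

Suppose $u-\varphi$ has a local maximum at a point $z$ with $t<1$, possibly with $x=0$. We may assume that the maximum is strict. Along a subsequence, there are points $z_n\to z$ that maximize $U_n-\varphi$ over a fixed neighborhood, up to an error $n^{-2}$. Choose $\Delta=\varphi_x(z_n)$ in (15). By (16) and $nh^2\to c$, we get $0\le\mathcal H[\varphi](z_n)/n+o(1/n)$. So $u$ is a subsolution.

Suppose next that $w-\varphi$ has a strict local minimum at a point $z$ with $t<1$ and $x>0$, relative to $\{y\ge\ell(1-t)\}$. Since $w=+\infty$ outside that set, $z$ is a minimum over a full neighborhood. Take $n^{-2}$-minimizers $z_n=(t_n,x_n,y_n)\to z$ of $U_n-\varphi$, with $U_n(z_n)$ finite. Evaluate all derivatives at $z_n$.

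Fix $\gamma\in(0,1]$. Against any $\Delta$, let the adversary play the constant $T=\pm\gamma h$, with the sign of $\varphi_x-\Delta$. Put $b=\min\{|\Delta|,|\varphi_x|\}$. Charging $b$ in place of $|\Delta|$ can only lower the continuation value, and $0\le|\varphi_x|-b\le|\varphi_x-\Delta|$. By (16), the bracket in (15) exceeds $U_n(z_n)$ by at least

$$|\varphi_x-\Delta|\Big(\gamma hx_n-\frac{|\varphi_y|}n\Big)+\frac1n\Big(\varphi_t+\frac c2\gamma^2x_n^2\varphi_{xx}-|\varphi_x|\varphi_y\Big)-o(1/n),$$

uniformly in $\Delta$. The first term is nonnegative for large $n$, because $x>0$ and $nh\to\infty$. So (15) forces

$$\varphi_t+\frac c2\gamma^2x^2\varphi_{xx}-|\varphi_x|\varphi_y\le0\quad\text{at }z.$$

Taking the supremum over $\gamma\in(0,1]$ gives $\mathcal H[\varphi](z)\le0$. So $w$ is a supersolution.

*Step 5: conclusion.* Lemma A.3 gives $u\le w$ on $\Omega$, and $w\le u$ by construction. Their common value $v$ is a solution, and $U_n\to v$ locally uniformly on $\Omega$. Uniqueness also follows from Lemma A.3. □

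### A.6. The put (Proposition 6.1)

*Lower bounds.* Fair signs give $v(0,s,B)\ge\mathrm{BS}(s)$. For $0<x'<s$, the path that falls from $s$ to $x'$ in $n$ equal dollar steps is admissible for large $n$. On it the player gains at most $B(s-x')$. Letting $x'\downarrow0$ gives $v(0,s,B)\ge K-Bs$.

*Upper bound.* Let $\Pi(t,x):=\mathbb E(K-xG_{c(1-t)})_+$. Fix $b\in(0,1)$ and $\eta>0$, and put $W(t,x):=\Pi(t-\eta,bx)$. This function is convex in $x$, solves the Black–Scholes equation, dominates $g$ at $t=1$, and has $|W_x|\le b$.

The quantities $x^2W_{xx}$, $x^3W_{xxx}$, $xW_{tx}$ and $W_{tt}$ are bounded for $t\le1$. By Taylor's formula, hedging with $W_x$ has expected error at most $o(1/n)$ per step, uniformly in the price. Letting $\eta\downarrow0$, we obtain

$$v(t,x,y)\le\varphi(t,x,y):=\Pi\Big(t,\frac{xy}{1-t}\Big)\qquad(0<y<1-t).$$

A direct computation gives

$$\mathcal H[\varphi]=\frac{xy}{(1-t)^2}\,\Pi_x(1+\Pi_x)<0,$$

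since $-1<\Pi_x<0$. Equality $v=\varphi$ at any point would contradict the subsolution property. Hence $v(0,s,B)<\mathrm{BS}(Bs)$.

*Per-step limit.* With $b=B$, the hedge above obeys the per-step bound. So the $\limsup$ of the per-step value is at most $\mathrm{BS}(Bs)$.

Conversely, let the adversary play fair signs for $n-\lceil n^{3/4}\rceil$ steps, reaching a price $S$. It then plays $T=-h$ throughout if $S<K/B$, and $T=0$ otherwise. In the first case the price tends to zero and the player gains at most $BS$ during the fall. The expected loss is therefore at least $\mathbb E(K-BS)_+-o(1)$, which tends to $\mathrm{BS}(Bs)$. □
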